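# THE STATISTICAL PRICE OF INEXACT REWARD RECONSTRUCTION ON CHAIN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Undiscounted potential-based reward shaping (PBRS₁) converts a reward paid at the end of an episode into the original per-step rewards, provided the potential equals the reward accumulated so far. We ask how much of this survives when the potential is only within $\varepsilon\le1$ of the accumulated reward. We work on two-action chain tasks with unit Gaussian reward noise, and the error of the potential is an arbitrary bounded function of the past actions. With an exact potential, $n$ episodes give a loss of $O(n^{-1/2})$ per step. For long episodes and $\varepsilon^2n\ge\ln(en)$, we show that the minimax loss is $\varepsilon^{1/2}n^{-1/4}$, up to a logarithmic factor, if the data are collected in one batch or if the potential may be updated between episodes. One policy-gradient step on the PBRS₁ rewards, at a tuned discount, attains this rate. If the potential is frozen and the learner is interactive, the barrier can be passed. We construct a learner with loss $\tilde O(\varepsilon^{2/5}n^{-3/10})$ and prove a lower bound of order $\varepsilon^{1/3}n^{-1/3}$. The exact rate in that case remains open.

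## 1 INTRODUCTION

A task that pays its reward once, at the end, leaves the learner to work out which of many actions earned it. A common remedy is a progress score $\Phi$ whose increments are paid as the episode runs:

$$\tilde r \;=\; r+\Phi(s')-\Phi(s)\qquad(\text{PBRS}_1).$$

Anonymous (2026) studies this shaping under a training discount $\gamma<1$. The *reconstruction theorem* of that paper (its Theorem 4) shows that if $\Phi$ is the accumulated reward, the shaped rewards equal the dense rewards of the underlying task. Its *perturbation theorem* (its Theorem 3) allows an error $\varepsilon$, but it concerns value potentials and the exact optimum of the shaped problem.

Anyone who knows the accumulated reward exactly already has the dense task. Reconstruction matters most when the score is an estimate, for example the output of a sequence model that reads the actions taken so far. Suppose this estimate is never off by more than $\varepsilon$. Then the shaped rewards of any stretch of an episode sum to the true ones within $2\varepsilon$, and the episode total is exact. One might hope that the shaped task is as easy to learn as the dense one.

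In this paper, we show that it is not. A score can leave an action's credit unpaid for as long as the outstanding amount stays below $\varepsilon$. Credits of size $a$ with unpredictable signs mostly cancel, so they can be held for about $\varepsilon^2/a^2$ steps. If they are then released gradually, they arrive mixed with the reward noise of that many steps. The finer the distinction the learner needs to make, the longer the delay, and this changes the exponent of the learning rate.

The cancellation stops if the learner chooses actions that it knows to be slightly better than chance. A potential that is updated between episodes can keep up with such knowledge. A frozen potential cannot, and we show how a learner can exploit this.

**Contributions.** All results concern the chain tasks and action-dependent errors of §3. The lower bounds need long episodes and $\varepsilon^2n$ not too small. First, we prove a fourth-root lower bound against all batch learners with a frozen potential, and against all learners with an updated potential (Theorem 1). Second, discounted policy gradient on the PBRS₁ rewards matches it up to a factor $O(\ln^{1/4}(en))$, with $1-\gamma=1/(\varepsilon\sqrt n)$ (Theorem 2). Third, with a frozen potential, an interactive learner does polynomially better (Theorem 3). Fourth, even that learner cannot recover the rate of the dense task (Theorem 4).

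## 2 RELATED WORK

**Shaping with an inexact potential.** Ng et al. (1999) introduced potential-based shaping. Sun et al. (2018), Cheng et al. (2021) and Anonymous (2026) bound the loss from combining a short horizon with an approximate value function. Hansson & Wahlberg (2026) show that $2\varepsilon$ per step is sharp for one-step lookahead. These bounds describe a given shaped objective. They do not limit learners that may use the potential in any way. The estimator of Theorem 2 is REINFORCE (Williams, 1992) with the geometric weights of generalised advantage estimation (Schulman et al., 2016).

**Delayed and aggregated rewards.** Return decomposition learns to redistribute a terminal reward (Arjona-Medina et al., 2019). Efroni et al. (2021) study learning from episode totals, and Du et al. (2025) from segment totals, in both cases without systematic error. Rewards that arrive late and mixed together appear in bandits with anonymous feedback (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2018). Our hard potentials create feedback of that kind. Closest in setting are Li et al. (2026), who compare a fixed process reward with outcome feedback on chains of binary decisions and prove a bias floor for the former. Errors that are potential differences contribute nothing to such a floor. Our errors are all of that form, and our learner sees both signals.

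**Misspecified linear models.** A uniform error $\varepsilon$ in a $d$-dimensional linear model can cost about $\varepsilon\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Chierichetti et al. (2015) study the same effect for approximately additive set functions. We take from this line the idea of hiding a linear function inside the tolerance on typical queries. Here it cannot stay hidden, because the potential must remain accurate along an arbitrarily long episode. To our knowledge, the resulting rates and the separation between frozen and updated potentials are new. Theorem 3 uses two known tools: the Frank–Wolfe recursion (Frank & Wolfe, 1956; Jaggi, 2013), and evaluating a gradient at a random point of a segment (Zhang et al., 2020).

## 3 THEORETICAL ANALYSIS OF INEXACT RECONSTRUCTION

**Setup.** A *chain task* has steps $t=0,\dots,T-1$. At step $t$ the agent takes an action $u_t\in\{-1,1\}$ and earns

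$$r_t=\theta_tu_t+\xi_t .$$

The vector $\theta\in[-1,1]^T$ is unknown, and the $\xi_t$ are standard Gaussians, independent across steps and episodes. The accumulated reward $c_t=\sum_{j<t}r_j$ is hidden until $c_T$ is paid at the end. During the episode the learner sees the potential

$$\Phi_t=c_t+\eta_t(u_0,\dots,u_{t-1}),\qquad |\eta_t|\le\varepsilon\le1,$$

where the error functions $\eta_t$ are unknown and $\eta_0=0$. The potential is set to zero at the episode end. With the convention $\eta_t=0$ for $t\ge T$, the PBRS₁ rewards of the delayed task are

$$\tilde r_t=r_t+\eta_{t+1}-\eta_t. \tag{1}$$

They carry the same information as the potentials and the final payment together.

A potential is *frozen* if the same error functions are used in all episodes. It is *updated* if they may be chosen before each episode as a function of the earlier actions and observations. In both cases they may depend on $\theta$. Frozen potentials are a special case of updated ones.

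A *learner* knows $T$, $\varepsilon$ and $n$, plays $n$ episodes, and outputs an action sequence $\hat u$. It may randomise and has unlimited computation. A *batch* learner chooses the actions of each episode without using observations from earlier episodes. An *interactive* learner has no such restriction.

**Notation.** The undiscounted loss per step is

$$\mathcal L=\frac1T\sum_t\big(|\theta_t|-\theta_t\hat u_t\big).$$

We write $\nu=\varepsilon^2n$. For $\nu\ge\ln(en)$ and $T\ge2\sqrt\nu$, our results give the following minimax values of $\mathbb E\mathcal L$, up to logarithmic factors.

| | frozen potential | updated potential |
|---|---|---|
| batch learner | $\varepsilon^{1/2}n^{-1/4}$ | $\varepsilon^{1/2}n^{-1/4}$ |
| interactive learner | between $\varepsilon^{1/3}n^{-1/3}$ and $\varepsilon^{2/5}n^{-3/10}$ | $\varepsilon^{1/2}n^{-1/4}$ |

**Overview.** Theorems 1 and 2 settle three cells of the table. Theorems 3 and 4 bound the fourth. Appendix A contains the proofs.

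**The fourth-root barrier.** We begin with the lower bound.

**Theorem 1 (Lower bound).** *Let $\nu\ge\ln(en)$ and $T\ge2\sqrt\nu$. The inequality*

$$\mathbb E\mathcal L\;\ge\;\frac{1}{60}\,\frac{\varepsilon^{1/2}}{\big(n\ln(en)\big)^{1/4}}$$

*holds (a) for every batch learner, on some chain task with a frozen potential, and (b) for every interactive learner, on some chain task with an updated potential.*

The learner is arbitrary, so the bound covers every shaping rule, discount schedule and learned critic built from the observations.

**Remark 1 (The hard potential).** *In part (b), the potential credits each action with the posterior mean of its reward given the learner's own data, and pays the remainder slowly. The immediate feedback therefore repeats what the learner already knows.*

The matching learner plays uniformly random actions in all $n$ episodes and computes

$$G_t=\sum_{j=0}^{T-1-t}\gamma^j\tilde r_{t+j},\qquad \hat\theta_t=\frac1n\sum_{i=1}^nu^i_tG^i_t,\qquad \hat u_t=\operatorname{sign}\hat\theta_t, \tag{2}$$

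where $i$ indexes episodes. This is one greedy step along the discounted policy gradient of the PBRS₁ rewards.

**Theorem 2 (PBRS₁ attains the bound).** *For every chain task, every updated potential and every $\gamma\in[0,1)$, the batch learner (2) satisfies*

$$\mathbb E\mathcal L\;\le\;2\varepsilon\sqrt{1-\gamma}+\frac{7}{\sqrt{(1-\gamma)n}} .$$

*If $\nu\ge1$, the choice $1-\gamma=\nu^{-1/2}$ gives $\mathbb E\mathcal L\le9\,\varepsilon^{1/2}n^{-1/4}$.*

In words: with an exact potential, $\gamma=0$ reaches loss $\delta$ in $O(\delta^{-2})$ episodes. With error $\varepsilon\gg\delta$ and long episodes, about $\varepsilon^2\delta^{-4}$ episodes are sufficient, and in the cases of Theorem 1 they are necessary up to a logarithm.

**A frozen potential and an interactive learner.** Theorem 1 omits one combination, and the omission is necessary.

**Theorem 3 (Passing the barrier).** *There is a universal constant $C$ such that, whenever $\nu\ge1$, some interactive learner satisfies*

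$$\mathbb E\mathcal L\;\le\;C\,\varepsilon^{2/5}n^{-3/10}\ln(e\nu)$$

*on every chain task, of any length, with any frozen potential.*

**Remark 2 (How the learner works).** *Regressing sums of $\tilde r$ over windows of $w$ steps on the actions gives bias of order $\varepsilon/\sqrt w$ and noise of order $\sqrt{w/n}$. The learner searches for action sequences on which short windows have unusually small bias. To do so, it tilts its actions along a fresh measurement of the difference between a short-window and a long-window estimate. A bounded error cannot keep growing along the tilt, so on average the new bias has little component in that direction. Repeating this shortens the window while nearly preserving the small bias.*

**Theorem 4 (The dense rate is out of reach).** *Let $\nu\ge1$ and $T\ge2\nu^{1/3}$. For every interactive learner there are a chain task and a frozen potential, with errors linear in the actions, such that*

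$$\mathbb E\mathcal L\;\ge\;\tfrac1{24}\,\varepsilon^{1/3}n^{-1/3}.$$

**Remark 3 (Value potentials).** *The optimal undiscounted value of the delayed task is $c_t+\sum_{j\ge t}|\theta_j|$. Theorems 3 and 4 remain true if $\Phi_t$ approximates this value instead of $c_t$, as in the perturbation theorem. The extra term shifts each shaped reward by a constant. The estimates of Theorem 3 cancel such constants, and in the instances of Theorem 4 the constants are known.*

## 4 DISCUSSION

**How far the reconstruction theorem extends.** Relative to the dense rate $n^{-1/2}$, an inexact potential costs a factor of about $\nu^{1/4}$ in three cells of the table. In the fourth it costs between $\nu^{1/6}$ and about $\nu^{1/5}$. No guarantee that is uniform in the episode length can therefore preserve the dense rate at a fixed $\varepsilon>0$. The lower bounds also apply to every class of tasks and potentials that contains ours. Chain tasks need no exploration, so the cost is one of credit assignment alone.

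**Freezing the potential.** Anonymous (2026) freezes the learned potential in its experiments. Theorems 1 and 3 show that, at equal accuracy, a frozen potential can admit a polynomially better guarantee than an updated one. This is a worst-case comparison. It does not say that a particular retraining procedure is harmful, and retraining may reduce $\varepsilon$.

**Limitations.** We do not determine the rate for a frozen potential and an interactive learner. The upper bounds are proved only for chain tasks and use the value of $\varepsilon$. The errors depend on actions and not on the current episode's reward noise, and Theorem 3 relies on this and on Gaussian noise. Its constant is large, so it is an asymptotic separation rather than a practical method. Gaussian noise also departs from the bounded rewards of Anonymous (2026). We report no experiments.

## 5 CONCLUSION

On long chain tasks, a bounded error in the accumulated-reward potential leaves the undiscounted optimum in place but slows learning polynomially. With batch data or an updated potential, PBRS₁ at a tuned discount is minimax optimal up to a logarithmic factor. A polynomial improvement is possible when the potential is frozen and the learner is interactive, and it requires both.

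## APPENDIX A: PROOFS

For $x,y\in\mathbb R^T$, write $\langle x,y\rangle=\frac1T\sum_tx_ty_t$ and $\|x\|^2=\langle x,x\rangle$. The unnormalised product is $x\cdot y$. If $\hat\theta_t$ has the wrong sign, then $|\theta_t|\le|\hat\theta_t-\theta_t|$. The output $\hat u=\operatorname{sign}\hat\theta$, with ties broken arbitrarily, therefore satisfies

$$\mathcal L\le\frac2T\sum_t|\hat\theta_t-\theta_t|\le2\|\hat\theta-\theta\|. \tag{3}$$

### A.1 Proof of Theorem 1

**The tasks.** Put $\Lambda=\ln(en)$, $h=\lfloor\sqrt{\nu/\Lambda}\rfloor\ge1$ and $a^2=h/(25n)$. Divide the episode into $\lfloor T/(2h)\rfloor\ge T/(4h)$ blocks of $2h$ steps. On leftover steps, $\theta$ and $\eta$ are zero.

Call the first $h$ steps of a block *active* and the rest *idle*. Independently for each block, draw $g\sim\mathcal N(0,a^2I_h)$. On the active steps, $\theta$ is $g$ clipped to $[-1,1]$. On the idle steps it is zero.

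**The potential.** Count time from the start of a block. Given $m\in\mathbb R^h$, chosen before the episode, put $x_j=\sum_{t<j}(\theta_t-m_t)u_t$ for $0\le j\le h$. The errors are

$$\eta_j=-x_j,\qquad \eta_{h+j}=-(1-j/h)\,x_h\qquad(0\le j\le h), \tag{4}$$

clipped to $[-\varepsilon,\varepsilon]$. They are admissible on every action sequence and vanish at both ends of the block. If no error is clipped, (1) gives

$$\tilde r_t=m_tu_t+\xi_t\ \ \text{(active)},\qquad \tilde r_t=x_h/h+\xi_t\ \ \text{(idle)}. \tag{5}$$

In episode $i$, let $u^i\in\{-1,1\}^h$ be the active actions of the block. Let $y^i$ be $m\cdot u^i$ plus the sum of the block's idle shaped rewards, with the $m$ of that episode. Define

$$J_i=\frac1h\sum_{l\le i}u^l(u^l)^\top,\qquad \Sigma_i=(a^{-2}I+J_i)^{-1},\qquad \bar m_i=\frac1h\,\Sigma_i\sum_{l\le i}y^lu^l .$$

For part (a), take $m=0$, which gives a frozen potential. For part (b), take $m=\bar m_{i-1}$ in episode $i$.

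**An ideal experiment.** Fix one block. In the ideal experiment, neither $\theta$ nor $\eta$ is clipped in this block, and everything else is unchanged. Condition on the learner's random bits and on the parameters and noise outside the block, all of which are independent of $g$. Every action is then a function of the shaped rewards previously seen in the block.

By (5), the conditional law of an active reward given the past does not involve $g$. The idle rewards of episode $i$ contribute a likelihood proportional to $\exp(-(y^i-g\cdot u^i)^2/(2h))$. Hence the posterior after $i$ episodes is $\mathcal N(\bar m_i,\Sigma_i)$, and it stays the same until the idle steps of episode $i+1$ begin.

Let $X=\sum_{t<h}(|g_t|-g_t\hat u_t)$ be the block's total loss in this experiment. We have $a^2I-\Sigma_n\preceq a^4J_n$ and $\operatorname{tr}J_n=n$. The law of total variance gives

$$\mathbb E[\bar m_n\cdot\bar m_n]=\mathbb E\operatorname{tr}(a^2I-\Sigma_n)\le a^4n=a^2h/25 .$$

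By Cauchy–Schwarz, $\mathbb E[g\cdot\hat u]=\mathbb E[\bar m_n\cdot\hat u]\le ah/5$. Also $0\le X\le2\sum_t|g_t|$. Thus

$$\mathbb EX\ge\big(\sqrt{2/\pi}-\tfrac15\big)ah\ge0.59\,ah,\qquad \mathbb EX^2\le4a^2h^2. \tag{6}$$

**Clipping is rare.** Consider $x_j$ in episode $i$ of the ideal experiment. In part (b), condition on the history up to the end of that episode's active steps. This fixes $u^i$, and $g-m\sim\mathcal N(0,\Sigma_{i-1})$ with $\Sigma_{i-1}\preceq a^2I$. In part (a), $u^i$ is independent of $g$, because the learner ignores earlier episodes and no earlier observation in this episode involves $g$.

In both cases $x_j$ is conditionally a centred Gaussian of variance at most $a^2h\le\varepsilon^2/(25\Lambda)$. Likewise each $g_t$ has variance $a^2\le1/(25\Lambda)$. Let $\mathcal E$ be the event that some $|g_t|>1$, or some $|x_j|>\varepsilon$ in some episode. Since $h\le\sqrt n$,

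$$\Pr(\mathcal E)\le(n+1)h\cdot2e^{-25\Lambda/2}\le4n^{3/2}(en)^{-25/2}<10^{-4}.$$

**Conclusion.** Run the real and ideal experiments with the same randomness. Outside $\mathcal E$ they coincide. Losses are nonnegative, so by (6) and Cauchy–Schwarz the block's real expected loss is at least

$$\mathbb EX-\sqrt{\mathbb EX^2\,\Pr(\mathcal E)}\ge ah/2 .$$

Summing over blocks gives $\mathbb E\mathcal L\ge a/8=\frac1{40}\sqrt{h/n}$ on average over $\theta$, and hence for some $\theta$. Finally, $h\ge\frac12\sqrt{\nu/\Lambda}$ and $40\sqrt2<60$. ∎

### A.2 Proof of Theorem 2

Write $H=1/(1-\gamma)$. Summation by parts in (1) gives

$$G_t=\sum_{j=0}^{T-1-t}\gamma^jr_{t+j}-\eta_t+\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\eta_{t+j}. \tag{7}$$

Condition on the earlier episodes. The error functions are then fixed and the actions are independent uniform signs. Since $\eta_t$ does not depend on $u_t$, we get $\mathbb E[u_tG_t]=\theta_t+\beta_t$, where

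$$\beta_t=\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\,\mathbb E[u_t\eta_{t+j}].$$

The weights sum to one and each is at most $1/H$. The variables $u_t$ are orthonormal. Jensen's and Bessel's inequalities therefore give

$$\sum_t\beta_t^2\le\frac1H\sum_{k<T}\sum_{t<k}\big(\mathbb E[u_t\eta_k]\big)^2\le\frac1H\sum_{k<T}\mathbb E\eta_k^2\le\frac{T\varepsilon^2}{H}.$$

The first sum in (7) has second moment at most $2H$, and the remaining terms total at most $2\varepsilon\le2$ in absolute value. So $(\mathbb EG_t^2)^{1/2}\le\sqrt{2H}+2\le3.5\sqrt H$.

It follows that $\hat\theta-\theta$ is an average of $n$ vectors of norm at most $\varepsilon/\sqrt H$, plus an average of $n$ martingale differences of mean squared norm at most $3.5^2H$. Hence $\mathbb E\|\hat\theta-\theta\|\le\varepsilon/\sqrt H+3.5\sqrt{H/n}$, and (3) finishes the proof. ∎

### A.3 Proof of Theorem 3

Fix a chain task and a frozen potential.

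**Probes.** Let $w$ be a power of two. Divide the episode into consecutive *windows* of $w$ steps, the last possibly shorter. By (1), the shaped rewards in a window $B$ sum to

$$R_B=\sum_{t\in B}\theta_tu_t+e_B(u)+\sum_{t\in B}\xi_t ,$$

where $e_B$ is the difference of the errors at the two ends of $B$, so $|e_B|\le2\varepsilon$. At most $2T/w$ windows have $e_B\not\equiv0$. Indeed, if $T\le w$ the only window has $e_B=\eta_T-\eta_0=0$, and otherwise there are at most $2T/w$ windows.

Let $K$ consist of $w$ nonconstant columns of the Sylvester–Hadamard matrix of order $2w$. Its entries are $\pm1$, and its columns are orthogonal and sum to zero. A *probe of width $w$* is given by a set $S$ of steps and two vectors $s,y\in\{-1,1\}^T$. For each $A\in\{S,S^c\}$ and each row $i$ of $K$, it plays

$$u^{A,i}_t=\begin{cases}s_tK_{i,\;t\bmod w}&t\in A,\\ y_t&t\notin A.\end{cases}$$

This takes $4w$ episodes. For $t\in A\cap B$, the probe outputs $\frac1{2w}\sum_iu_t^{A,i}R_B^{A,i}$.

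By the properties of $K$, the output vector is $\theta+q$ plus Gaussian noise. The noise has independent centred coordinates of known variance $|B|/(2w)\le1/2$. The *bias* is

$$q_t=\frac1{2w}\sum_iu^{A,i}_t\,e_B(u^{A,i}).$$

Bessel's inequality gives $\sum_{t\in A\cap B}q_t^2\le4\varepsilon^2$. Summing over $A$ and $B$,

$$\|q\|^2\le16\varepsilon^2/w. \tag{8}$$

Because the potential is frozen, repeating a probe gives the same bias and independent noise.

**Designs.** A *design of width $w$* is a list of $N$ probes of width $w$ with positive weights $\omega_j$ summing to one. Its bias $b$ is the weighted mean of their biases, so it also satisfies (8).

To *measure the design at level $\tau$*, repeat probe $j$ exactly $\lceil\omega_j/\tau^2\rceil$ times, average its outputs, and combine these averages with the weights. Each coordinate then has a known noise variance of at most $\tau^2/2$. Add independent Gaussian noise to make it exactly $\tau^2/2$. The result has law $\mathcal N(\theta+b,\frac{\tau^2}2I)$, and the number of episodes used is at most

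$$4w(\tau^{-2}+N). \tag{9}$$

**Tilted probes.** Given $v\in\{-1,1\}^T$, a probe *tilted along $v$* is drawn as follows, with all choices independent. Choose $S$ and $s$ uniformly. For each window $B$, choose $p_B$ uniformly in $[0,1]$. For $t\in B$, let $y_t$ be $v_t$ with probability $p_B$ and a uniform sign otherwise.

**Lemma 1.** *Let $v$ be random with independent coordinates and mean $\mu$. The bias $q$ of a probe of width $w$ tilted along $v$ satisfies $\mathbb E\langle\mu,q\rangle\le16\varepsilon/w$.*

The learner need not know $\mu$. It needs only one sample $v$.

*Proof.* The pair $(A,u^{A,i})$ has the same law for both choices of $A$ and all rows $i$. Under this law $A$ is a uniform subset, and $u$ is uniform on $A$ and equal to $y$ elsewhere. Fix a window $B$. For $t\in B$,

$$\mathbb Eq_t=2\,\mathbb E\big[\mathbf 1\{t\in A\}\,u_te_B(u)\big]=\mathbb E\big[u_te_B(u)\mid t\in A\big].$$

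The actions outside $B$ are independent of all the random choices for $B$, including the coordinates of $v$ in $B$. For $z\in[-1,1]^B$, let $F(z)$ be the expectation of $e_B(u)$ when the outside actions have this law and the actions in $B$ are independent signs with means $z$. Then $F$ is multilinear and $|F|\le2\varepsilon$.

Given $p_B=p$ and $t\in A$, the action $u_t$ is uniform, and the other actions $u_j$ in $B$ are independent with means $p\mu_j/2$. The conditional expectation of $u_te_B(u)$ is therefore $\partial_tF(p\mu_B/2)$, where $\mu_B$ is the restriction of $\mu$ to $B$. It follows that

$$\sum_{t\in B}\mu_t\,\mathbb Eq_t=\int_0^1\mu_B\cdot\nabla F(p\mu_B/2)\,dp=2\big(F(\mu_B/2)-F(0)\big)\le8\varepsilon .$$

Sum over the at most $2T/w$ windows with $e_B\not\equiv0$ and divide by $T$. ∎

**Shortening the window.** We measure bias by

$$\rho_\tau(x)=\min\{x^2,\tau|x|\},\qquad P_\tau(b)=\frac1T\sum_t\rho_\tau(b_t).$$

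As a function of $|x|$, $\sqrt{\rho_\tau}$ is increasing, concave and zero at zero, hence subadditive. Consequently $P_\tau(x+y)\le2P_\tau(x)+2P_\tau(y)$.

The procedure $\mathrm{Refine}(D',w,\tau,M)$ takes a reference design $D'$. It starts from a design $D_0$ consisting of any one probe of width $w$. For $j=1,\dots,M$ it does the following.

1. Measure $D_{j-1}$ and $D'$ at level $\tau$, using new episodes.
2. Let $v$ be the coordinatewise sign of the first measurement minus the second, and draw a probe of width $w$ tilted along $v$.
3. Form $D_j$ by giving this probe weight $\alpha_j=2/(j+1)$ and multiplying the old weights by $1-\alpha_j$.

Since $\alpha_1=1$, the initial probe is discarded, and the output $D_M$ has $M$ probes.

**Lemma 2.** *If $D'$ has bias $b'$, the bias $b_M$ of the output satisfies*

$$\mathbb EP_\tau(b_M)\le8P_\tau(b')+\frac{96\,\tau\varepsilon}{w}+\frac{768\,\varepsilon^2}{wM}.$$

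*Proof.* For a standard Gaussian $Z$, define

$$\phi(x)=\mathbb E|x+\tau Z|-\mathbb E|\tau Z|,\qquad \Psi(x)=\frac1T\sum_t\phi(x_t).$$

The function $\phi$ is even and convex, with $\phi'(x)=\mathbb E\operatorname{sign}(x+\tau Z)$ and $\phi''\le1/\tau$. For $x\ge0$, the derivative $\phi'(x)=\Pr(|Z|\le x/\tau)$ lies between $\frac23\min\{x/\tau,1\}$ and $\min\{x/\tau,1\}$. Integrating gives

$$\tfrac13P_\tau\le\tau\Psi\le P_\tau. \tag{10}$$

Let $b_j$ be the bias of $D_j$, and put $x_j=b_j-b'$. Condition on everything before round $j$. The unknown $\theta$ cancels in the difference of the two measurements, which has law $\mathcal N(x_{j-1},\tau^2I)$. So $v$ has independent coordinates, and its mean $\mu$ is $\phi'$ applied coordinatewise to $x_{j-1}$.

Let $q$ be the bias of the new probe. Then $x_j=x_{j-1}+\alpha_j(q-b_{j-1})$, and $\|q-b_{j-1}\|^2\le64\varepsilon^2/w$ by (8). Taylor's inequality gives

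$$\Psi(x_j)\le\Psi(x_{j-1})+\alpha_j\langle\mu,q\rangle-\alpha_j\langle\mu,b_{j-1}\rangle+\frac{32\alpha_j^2\varepsilon^2}{\tau w}.$$

Lemma 1 bounds the conditional mean of $\langle\mu,q\rangle$. Evenness and convexity give

$$\Psi(b')=\Psi(x_{j-1}-b_{j-1})\ge\Psi(x_{j-1})-\langle\mu,b_{j-1}\rangle .$$

Hence $\delta_j=\mathbb E\Psi(x_j)-\Psi(b')$ satisfies

$$\delta_j\le(1-\alpha_j)\delta_{j-1}+\frac{16\alpha_j\varepsilon}{w}+\frac{32\alpha_j^2\varepsilon^2}{\tau w}.$$

Multiply by $j(j+1)$ and sum over $j\le M$. The terms $j(j+1)\delta_j$ telescope, leaving

$$\delta_M\le\frac{16\varepsilon}w+\frac{128\varepsilon^2}{\tau wM}.$$

By (10), $P_\tau(b_M)\le2P_\tau(b')+6\tau\Psi(x_M)$ and $\tau\Psi(b')\le P_\tau(b')$. Taking expectations proves the lemma. ∎

**The learner.** For an integer $d\ge1$, put $k=2^d$ and $a=\varepsilon k^{-3/2}$. Let $L=\lfloor\log_3d\rfloor+1$, so that $d<3^L\le3d$. For $l=0,\dots,L$, define

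$$d_l=\lfloor d/3^l\rfloor,\qquad w_l=k^22^{d_l},\qquad M_l=k^3/w_l,\qquad \tau_l=\varepsilon w_l/k^3 .$$

The widths decrease from $w_0=k^3$ to $w_L=k^2$. Since $d_{l-1}\le3d_l+2$,

$$w_{l-1}\le4w_l^3/k^4. \tag{11}$$

Let $D^{(0)}$ be one probe of width $w_0$. For $l=1,\dots,L$, let $D^{(l)}=\mathrm{Refine}(D^{(l-1)},w_l,\tau_l,M_l)$. Finally, measure $D^{(L)}$ at level $a$ and output the signs of the result.

**Its cost.** The design $D^{(l)}$ has $M_l\le k$ probes, and $w_lM_l=k^3$. By (9) and (11), stage $l$ uses at most

$$M_l\Big(\frac{8w_{l-1}}{\tau_l^2}+8k^3\Big)\le\frac{8k^9w_{l-1}}{\varepsilon^2w_l^3}+8k^4\le\frac{40k^5}{\varepsilon^2}$$

episodes. The final measurement uses at most $4k^2(k^3/\varepsilon^2+k)\le8k^5/\varepsilon^2$. The total is at most $48Lk^5/\varepsilon^2$.

**Its loss.** Let $b^{(l)}$ be the bias of $D^{(l)}$, and put $p_l=\mathbb EP_{\tau_l}(b^{(l)})$. By (8), $p_0\le16a^2$. The parameters satisfy $\tau_l\varepsilon/w_l=\varepsilon^2/(w_lM_l)=a^2$, and $P_{\tau_l}\le P_{\tau_{l-1}}$. Lemma 2, applied conditionally on $D^{(l-1)}$, gives $p_l\le8p_{l-1}+864a^2$. Therefore

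$$p_L\le140\cdot8^La^2 .$$

Now use (3), the inequality $|x|\le\sqrt{\rho_\tau(x)}+\rho_\tau(x)/\tau$, and Jensen's inequality:

$$\mathbb E\mathcal L\le2\Big(a+\sqrt{p_L}+\frac{p_L}{\tau_L}\Big)\le C_1\,8^{L/2}a .$$

Here $C_1$ is universal, because $\tau_L=a\sqrt k$ and $8^{L/2}/\sqrt k\le3d\,2^{-d/2}$ is bounded.

If $\nu\ge1536$, take the largest $d\ge1$ with $48Lk^5\le\nu$. The learner then uses at most $n$ episodes. Maximality gives $\nu<3072Lk^5$, so

$$a\le(3072L)^{3/10}\,\varepsilon^{2/5}n^{-3/10}.$$

Since $\sqrt8<3$, we have $8^{L/2}L^{3/10}=O(3^L)=O(d)=O(\ln\nu)$. This proves the theorem for $\nu\ge1536$.

If $1\le\nu<1536$, it suffices to achieve loss $O(n^{-1/2})$. For $n\ge4$, average $\lfloor n/4\rfloor$ repetitions of one probe of width one. By (3) and (8), the expected loss is $O(\varepsilon+n^{-1/2})=O(n^{-1/2})$. For $n<4$, use $\mathcal L\le2$. ∎

### A.4 Proof of Theorem 4

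We use Assouad's method. Take the blocks of A.1 with $h=\lfloor\nu^{1/3}\rfloor$ and $a=\frac12\sqrt{h/n}$. On active steps, let the $\theta_t$ be independent and uniform on $\{-a,a\}$. Use the errors (4) with $m=0$. Since $ah\le\varepsilon/2$, nothing is ever clipped. The potential is frozen, its errors are linear in the actions, and (5) always holds.

Flipping one active $\theta_t$ changes the conditional means of the $h$ idle rewards in its block by $2a/h$ each. Given the same history, it changes no other conditional law. By the chain rule, the Kullback–Leibler divergence between the two laws of the whole interaction is

$$n\cdot h\cdot\tfrac12(2a/h)^2=\tfrac12 .$$

Pinsker's inequality bounds their total variation distance by $1/2$. Under the prior, $\hat u_t$ is therefore wrong with probability at least $1/4$, and each mistake costs $2a$. At least $T/4$ steps are active, so the average of $\mathbb E\mathcal L$ over $\theta$ is at least $a/8=\frac1{16}\sqrt{h/n}$. Some $\theta$ attains this bound. Since $h\ge\nu^{1/3}/2$ and $16\sqrt2<24$, the theorem follows. ∎
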